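# Debiased Machine Learning by Regression Alone: Which Causal Effects Need a Conditional Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which causal parameters can be estimated when the only learning tool is black-box regression. Localized debiased machine learning (LDML) showed that quantile treatment effects can, although they seem to require a whole conditional distribution. We answer the question for every covariate-averaged functional of the conditional distribution of finite-valued variables. We determine the minimax error over all procedures that choose their regression responses adaptively, up to constants that do not depend on how many values the variables take. One algorithm, which localizes at randomly drawn responses, attains this error. In nonparametric models, whenever any method attains a second-order rate, a localized orthogonal score exists and gives efficient inference. For edge g-formulas, which include longitudinal, path-specific and interventional effects, the answer is a graphical dichotomy. If no two nonadjacent high-dimensional variables share a child on a path to the outcome, a bounded number of regressions gives efficient inference. Otherwise no number of regressions gives uniformly consistent estimation. The same impossibility holds for the average treatment effect in the napkin graph.

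## 1 Introduction

This paper concerns parameters of the form
$$
\theta(P)=\mathbb E[\vartheta(p_X)],\tag{1}
$$
where $Z=(X,V)\sim P$ and $p_x$ is the law of $V=(V_1,\dots,V_d)$ given $X=x$. The baseline covariates $X$ lie in a Euclidean space and have an unrestricted distribution. The vector $V$ collects treatments, intermediate variables and outcomes. It takes values in a finite set $\mathcal V=\prod_i\mathcal V_i$ that may be extremely large: one $V_i$ can be a finely recorded outcome, an image or a genotype. The model requires $p_X\in\mathcal M$, where $\mathcal M$ is any Borel set of laws on $\mathcal V$. The map $\vartheta$ is any bounded Borel function on $\mathcal M$.

Learning $p_x$ is much harder than fitting a regression, so much methodological work seeks to avoid it. Kallus, Mao and Uehara (2019) did so for quantile treatment effects. Their LDML procedure replaces the conditional distribution function by one regression, whose response is selected using a pilot estimate. Such constructions are found one parameter at a time. When none is known, it is unclear whether one remains to be discovered or whether regressions lack the necessary information.

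We resolve this with three results.

1. **The optimal rate (Theorem 1).** For every parameter (1), the best error attainable with black-box regressions equals an explicit modulus, up to constants free of $|\mathcal V|$. Randomized localization attains it with a number of regressions logarithmic in $|\mathcal V|$.
2. **A converse to LDML (Theorem 2).** In a nonparametric model, a second-order rate is attainable if and only if there is an orthogonal score whose bias is controlled by one randomly chosen regression. Efficiency then follows automatically.
3. **A graphical criterion (Theorem 3).** Each edge g-formula either admits efficient inference by regression or cannot be estimated consistently by regression. Its graph determines which.

### 1.1 Motivating Example: Mediation with Intermediate Confounders

Let $T$ be a binary treatment, $M$ a mediator, $L$ a confounder affected by treatment, and $Y$ an outcome. Interventional direct and indirect effects (VanderWeele, Vansteelandt and Robins, 2014) are contrasts of parameters such as
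$$
\vartheta(p)=\sum_{l,m}\mathbb E_p[Y\mid T=1,L=l,M=m]\;p(l\mid T=1)\;p(m\mid T=0).\tag{2}
$$
When $L$ takes few values, Bayes' rule turns every nuisance into a regression (Díaz et al., 2021). When both $L$ and $M$ are high-dimensional, available estimators use further devices, such as permuting records matched on covariates (Liu et al., 2024).

One might hope for a reparametrization that does for (2) what LDML did for quantiles. We prove that none exists. If $L$ and $M$ each have $\lceil2\log_2N\rceil$ binary coordinates, the minimax error from $N$ observations stays bounded away from zero. This holds even with any finite number of regressions, each with error $N^{-1/2}$.

### 1.2 Edge g-Formulas

Equation (2) belongs to a broad family (Shpitser and Tchetgen Tchetgen, 2016). Let $G$ be a directed acyclic graph on $\{1,\dots,d\}$, let $Y=V_y$, and suppose each $|\mathcal V_i|\ge2$. Each variable is declared either *small*, with at most $K_0$ values, or *large*, with no such bound. Some edges out of small variables are *assigned* a fixed value of that variable. The other edges are *free*.

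For $v\in\mathcal V$, let $E_i(v)$ be the event that each parent $V_k$ of $V_i$ equals $v_k$ if the edge $k\to i$ is free, and equals the assigned value otherwise. Given $u:\mathcal V_y\to[-1,1]$, define
$$
\vartheta(p)=\sum_v u(v_y)\prod_{i=1}^dp\big(V_i=v_i\mid E_i(v)\big),\tag{3}
$$
where large coordinates range over their marginal supports. The graph specifies the formula. We do not assume that $p$ is Markov with respect to it.

This family includes the longitudinal g-formula, natural and path-specific effects, and the front-door formula. It also includes interventional effects with several mediators (Vansteelandt and Daniel, 2017).

**Notation.** We write $pf$ for the mean of $f$ under $p$, $\mathbb P_N$ for the sample mean, and $\|\cdot\|_p$ for the $L_2(p)$ norm. The Hellinger distance is defined by $H^2(p,p')=\sum_v(\sqrt{p(v)}-\sqrt{p'(v)})^2$. We put $\operatorname{osc}f=\sup f-\inf f$ and $V_S=(V_i)_{i\in S}$. Constants hidden in $\lesssim$ and $\asymp$ never depend on $N$, on the regression errors, or on the alphabet sizes of large variables.

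## 2 Method

We first specify the black box, then describe the obstacle it faces, and then state the algorithm.

### 2.1 Regression as a Black Box

Fix $J$ *tasks*. Task $j$ consists of disjoint sets $S_j,R_j\subseteq\{1,\dots,d\}$ and an accuracy $\rho_j\in(0,1]$.

**Definition 1 (Regression-Based Procedure).** A call to task $j$ submits a measurable response $g(X,V_{S_j},V_{R_j})\in[-1,1]$. The learner returns a function $\hat\mu$ with
$$
\big\|\hat\mu(X,V_{S_j})-\mathbb E[g\mid X,V_{S_j}]\big\|_P\le\rho_j .
$$
A procedure observes $N$ independent records from $P$ and makes adaptive, possibly randomized calls, up to a finite budget of its choosing. The learner may depend on $P$, on the calls, and on its own training data, which are independent of the $N$ records. The minimax error is
$$
\mathfrak R(\rho,N)=\inf_{\text{procedures}}\ \sup_{P,\ \text{learners}}\mathbb E|\hat\theta-\theta(P)|.
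$$

LDML uses two tasks: regression of $T$ on $X$, and regression of a function of $Y$ on $(X,T)$. We say that *all regressions are available* if every $S$ is a task, with $R=S^c$ and a common accuracy $\rho$.

### 2.2 Motivation

The conditional law can vary greatly with $x$ without any regression detecting it. To quantify this, let $\Pi$ be a finitely supported distribution on $\mathcal M$, with mean law $\bar\Pi=\int p\,d\Pi(p)$. Define
$$
\gamma_j^2(\Pi)=\sup_g\int\big\|\mathbb E_p[g\mid V_{S_j}]-\mathbb E_{\bar\Pi}[g\mid V_{S_j}]\big\|_p^2\,d\Pi(p),
\qquad
\Gamma(\Pi)=\max_j\frac{\gamma_j^2(\Pi)}{\rho_j^2},
$$
where $g$ ranges over $[-1,1]$-valued functions of $(V_{S_j},V_{R_j})$.

The supremum is outside the integral because the analyst chooses $g$ without knowing $p$. Moving it inside would give a total variation distance, which measures the error of a conditional distribution estimate. On large alphabets the first quantity can tend to zero while the second does not.

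Our modulus is
$$
\omega=\sup_{\Pi,\Pi'}\frac{|\Pi\vartheta-\Pi'\vartheta|}{1+\Gamma(\Pi)+\Gamma(\Pi')+NH^2(\bar\Pi,\bar\Pi')},
\qquad
\Omega(\rho,N)=\omega+\frac{\operatorname{osc}\vartheta}{\sqrt N}.\tag{4}
$$
It measures how far apart two parameter values can be when neither the regressions nor the sample can distinguish them.

The dual of (4) identifies which regression to run. A *forecast* $q$ is a list of conditional laws $q_j(v_{R_j}\mid v_{S_j})$, one for each task. They need not be mutually compatible. Write $q_jg$ for the forecast conditional mean of $g$, and put
$$
e_q(p;j,g)=\big\|\mathbb E_p[g\mid V_{S_j}]-q_jg\big\|_p^2 .
$$
Let $\mathcal G$ be the finite set of pairs $(j,g)$ in which $g$ is a $\{\pm1\}$-valued function of $(V_{S_j},V_{R_j})$.

**Lemma 1 (Localized Scores).** For every forecast $q$ there are a function $\phi_q:\mathcal V\to\mathbb R$ and a distribution $\nu_q$ on $\mathcal G$ such that, for all $p\in\mathcal M$,
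$$
|p\phi_q-\vartheta(p)|\le\omega\big(\tfrac12+2D_q(p)\big),\qquad
\operatorname{Var}_p(\phi_q)\le4N\omega^2\big(\tfrac12+2D_q(p)\big),
$$
where $D_q(p)=\int\rho_j^{-2}e_q(p;j,g)\,d\nu_q(j,g)$.

Thus either the score $\phi_q$ is already good, or a response drawn from $\nu_q$ exposes an error in the forecast.

### 2.3 The Randomized Localization Meta-Algorithm

**Definition 2 (Randomized Localization).** Let $n=\lceil2\log|\mathcal V|/\min_j\rho_j^2\rceil$. Start with uniform forecasts $q_x^1$ at every $x$. For $t=1,\dots,n$:

1. Draw one uniform random number. At each $x$, use it to sample $(j,g)\sim\nu_{q_x^t}$ by inverse transform. Set $g_j^t(x,\cdot)=g$ for the sampled task, and set the responses of the other tasks to zero at $x$.
2. Submit $g_j^t$ to each task $j$. Clip the answer to $[-1,1]$ and round it to a finite grid with rounding error at most $\rho_j/2$. Call the result $\hat\mu_j^t$.
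3. Update
$$
q_{x,j}^{t+1}\ \propto\ q_{x,j}^t\exp\big\{(\hat\mu_j^t-q_{x,j}^tg_j^t)\,g_j^t\big\},
$$
normalizing over $v_{R_j}$.

Return $\hat\theta=\mathbb P_N\bar\phi$, where $\bar\phi(x,v)=n^{-1}\sum_{t=1}^n\phi_{q_x^t}(v)$.

Rounding ensures that only finitely many forecasts occur, so all these functions are measurable. The forecasts need not approach $p_x$. They only need to be accurate, on average, for the responses they select.

## 3 Theoretical Analysis

Our general result requires no smoothness of $\vartheta$ and no convexity of $\mathcal M$.

**Theorem 1 (Minimax Error of Regression-Based Estimation).** For every $\mathcal M$, $\vartheta$ and list of tasks with $\min_j\rho_j\ge N^{-1/2}$,
$$
\frac1{500}\,\Omega(\rho,N)\ \le\ \mathfrak R(\rho,N)\ \le\ 15J\,\Omega(\rho,N).
$$
Definition 2 attains the upper bound with $Jn$ calls. The upper bound holds without the restriction on $\rho_j$.

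In particular, a sequence of problems with bounded $J$ can be solved consistently by regression if and only if $\Omega\to0$. For a bounded alphabet one could simply regress every indicator. The content of the theorem is that its constants do not involve $|\mathcal V|$.

**Remark 1 (Estimand-Dependent Nuisances).** Suppose $\beta^*\in[0,1]$ solves $\Psi(\beta):=\mathbb E\vartheta_\beta(p_X)=0$, with $0<c\le\Psi(\beta)/(\beta-\beta^*)\le1$ for $\beta\ne\beta^*$. Repeat the step $\beta\leftarrow\beta-\hat\Psi(\beta)$, clipped to $[0,1]$, a total of $\lceil c^{-1}\log N\rceil$ times. Use $\lfloor N/(2i^2)\rfloor$ fresh records in the $i$th step from the end.

Each step contracts the error by $1-c$ and adds the error of $\hat\Psi$. Since $\Omega(\rho,N/a)\le a\,\Omega(\rho,N)$ for $a\ge1$, the final expected error is $\lesssim N^{-1}+\sup_\beta\Omega_\beta(\rho,N)$.

In the LDML setting, $\vartheta_\beta(p)=\mu_p:=\mathbb E_p[U(Y;\beta)\mid T=1]$. Writing $\pi_p=p(T=1)$, we have
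$$
\Pi\vartheta_\beta-\vartheta_\beta(\bar\Pi)=\int(1-\pi_p/\pi_{\bar\Pi})(\mu_p-\mu_{\bar\Pi})\,d\Pi(p).
$$
With bounded $U$ and $\pi_p$ bounded below, Cauchy–Schwarz gives the familiar bound $\Omega_\beta\lesssim\rho_1\rho_2+N^{-1/2}$.

**Remark 2 (Scope of the Upper Bound).** Theorem 1 concerns information. We do not claim that $(\phi_q,\nu_q)$ can be computed quickly. We also assume accuracy on the adaptively submitted responses, and with this many calls that assumption is not supplied by a fixed number of sample splits. The estimator in Theorem 3(i) is explicit and needs only a bounded number of splits.

## 4 Efficiency and Inference

We next characterize when regression errors enter only at second order. In this section all tasks have accuracy $\rho$, and $|\vartheta|\le1$.

**Assumption 1 (Rich Model).** Every $f:\mathcal V\to\mathbb R$ satisfies $\max|f|\le B\sup_{p\in\mathcal M}|pf|$.

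For example, $\{p:1/3\le p(T=1)\le2/3\}$ satisfies this with $B=3$, because each point mass equals $2p-p'$ for two of its members.

Fix $s_0\in(0,1/2]$. Call $P$ *interior* if, almost surely, $(1+h)p_X\in\mathcal M$ whenever $p_Xh=0$ and $|h|\le s_0$.

**Theorem 2 (Localization Is Necessary and Sufficient).** Under Assumption 1, the following statements are equivalent. Each of $\Lambda,\Lambda'$ can be bounded in terms of the other, $B$ and $J$.

(a) $\mathfrak R(\rho,N)\le\Lambda(\rho^2+N^{-1/2})$ for all $N$ and all $\rho\in[N^{-1/2},1]$.

(b) For every forecast $q$ there are $\phi_q$ with $\max|\phi_q|\le\Lambda'$ and a distribution $\nu_q$ on $\mathcal G$ such that
$$
|p\phi_q-\vartheta(p)|\le\Lambda'\int e_q(p;j,g)\,d\nu_q(j,g)\qquad\text{for all }p\in\mathcal M.\tag{5}
$$

If they hold and $P$ is interior, then $\theta$ has a bounded efficient influence function $\phi^*-\theta(P)$. Definition 2, run with the pairs in (b), satisfies
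$$
\mathbb E\|\bar\phi-\phi^*\|_P^2\le C\rho,\qquad
\mathbb E|\hat\theta-\mathbb P_N\phi^*|\le C\big(\rho^2+\sqrt{\rho/N}\big),
$$
where $C$ depends only on $\Lambda'$, $J$ and $s_0$.

Hence $\hat\theta$ is asymptotically linear with the efficient influence function when $\rho=o(N^{-1/4})$. The sample variance $\hat\sigma^2$ of the bounded values $\bar\phi(Z_i)$ is consistent. The interval $\hat\theta\pm z_{1-\alpha/2}\hat\sigma/\sqrt N$ is therefore asymptotically valid if $\operatorname{Var}(\phi^*)$ is bounded away from zero. As usual, cross-fitting lets the training records serve as evaluation records too.

## 5 Causal Effects with High-Dimensional Variables

We now turn to concrete parameters, beginning with the family (3).

### 5.1 A Dichotomy for Edge g-Formulas

**Assumption 2 (Overlap).** The model $\mathcal M$ consists of the laws satisfying both of the following conditions.

i. For every node, each value of its small parents has conditional probability at least $\varepsilon$ given its large parents.

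ii. The joint law of the large variables is at least $\varepsilon$ times the product of their marginals.

Call a node *relevant* if it is $y$ or has a directed path of free edges to $y$. Call $G$ *shielded* if any two large parents of a relevant node are adjacent.

**Theorem 3 (Graphical Dichotomy).** Consider (3) under Assumption 2, with all regressions available and $\rho\ge N^{-1/2}$.

(i) Suppose $G$ is shielded. Then an explicit estimator using at most $C$ regressions satisfies
$$
\mathbb E|\hat\theta-\mathbb P_N\psi^*|\le C(\rho^2+\rho N^{-1/2}),
$$
where $|\psi^*|\le C$, $P\psi^*=\theta(P)$ and $C=C(d,K_0,\varepsilon)$. If $p_X$ almost surely satisfies Assumption 2 with $2\varepsilon$, then $\psi^*-\theta(P)$ is the efficient influence function.

(ii) Suppose a relevant node has two nonadjacent large parents, each with at least $K\ge4$ values. If $\varepsilon\le\varepsilon_0(d,K_0)$, then
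$$
\mathfrak R(\rho,N)\ge c\,\operatorname{osc}(u)\,\min\{1,\rho^2\sqrt K\},\qquad c=c(d,K_0)>0.
$$

Longitudinal, natural and path-specific effects written with complete graphs are shielded. So is the front-door formula with a binary treatment. Formula (2) is shielded exactly when $L$ or $M$ is small.

**Remark 3 (What the Lower Bound Excludes).** Tasks treat each $V_i$ as a unit. One could instead split $M$ into digits and regress each digit on its predecessors, but that is estimation of the conditional law of $M$. Part (ii) says that some such additional capability is necessary. The responses themselves are unrestricted and may depend on $X$, on the sample and on earlier fits.

### 5.2 An Identified Average Treatment Effect

The obstruction also affects ordinary total effects within a causal model. The napkin graph (Pearl and Mackenzie, 2018) has edges $L\to M\to T\to Y$ and independent latent variables $U_1\to(L,T)$ and $U_2\to(L,Y)$. Let $T,Y\in\{\pm1\}$. Let $\mathcal M$ contain the laws generated by this graph with finite-valued latent variables, subject to
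$$
p(l,m)\ge\tfrac12p(l)p(m),\qquad p(t,y\mid l,m)\ge\tfrac18 .
$$
The effect $\vartheta=\mathbb E[Y(1)-Y(-1)]$ is identified, since for every supported $m$,
$$
\mathbb E[Y(t)]=\frac{\sum_l\mathbb E_p[Y\,\mathbb I(T=t)\mid l,m]\,p(l)}{\sum_lp(t\mid l,m)\,p(l)} .
$$

**Proposition 1 (Napkin Graph).** Suppose all regressions are available, $\rho\ge N^{-1/2}$, and $L$ and $M$ each have at least $4N^2$ values. Then $\mathfrak R(\rho,N)\ge c$ for a universal $c>0$.

### 5.3 Pairwise Comparisons

Intermediate rates occur outside the family (3). Let $V=(T,Y)$ with $Y\in\{1,\dots,K\}$, and let $\mathcal M=\{p:p(T=1)=p(T=0)=1/2\}$. The single task regresses on $(X,T)$. Consider the covariate-matched net win probability (see Even and Josse, 2025),
$$
\vartheta(p)=\sum_{y,y'}\operatorname{sgn}(y-y')\,p(y\mid T=1)\,p(y'\mid T=0).
$$

**Proposition 2 (Net Win Probability).** For $K\ge3$ and $N^{-1/2}\le\rho\le1/3$,
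$$
\mathfrak R(\rho,N)\asymp N^{-1/2}+\rho^2\log\min\{K,1/\rho\}.
$$

Thus regression nearly achieves a second-order rate, at any outcome resolution and without a density assumption. The condition $\rho=o(N^{-1/4})$ is nevertheless insufficient, even in a randomized trial.

## 6 Related Literature

**Replacing conditional distributions by regressions.** Besides LDML, constructions of this kind include sequential regression (Bang and Robins, 2005), the mediation reparametrizations of Díaz et al. (2021), and unified covariate adjustment (Jung, Tian and Bareinboim, 2024). The estimator in Theorem 3(i) combines variable elimination with reverse differentiation of regression programs, an idea developed by Luedtke (2024). The new content of Theorem 3 is that this approach is complete for edge g-formulas. Recent related work treats higher-order debiasing for quantile effects (Zhang, Liu and Zhang, 2026) and debiasing for functionals of conditional distributions (Escanciano and Gazzei, 2026).

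**Structure-agnostic lower bounds.** Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2025) establish sharp rates given estimates of specified nuisances. Our use of many randomly perturbed covariate cells follows that literature. Here the analyst also chooses the nuisances adaptively, so the lower bound must cover every reparametrization and the upper bound must find an optimal one.

**Duality and statistical queries.** Characterizing risk by a Hellinger modulus is due to Donoho and Liu (1991). Convex duality versions appear in Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Definition 1 is a conditional analogue of the statistical query model of Kearns (1998). The closest precedent for Definition 2 is Feldman (2017), who combines minimax distributions over scalar queries with multiplicative weights. Correcting forecasts against tests also underlies multicalibration (Hébert-Johnson et al., 2018). Our impossibility construction uses the inner-product matrix familiar from communication complexity. The logarithm in Proposition 2 reflects the triangular truncation phenomenon of Kwapień and Pełczyński (1970).

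## 7 Conclusion

For covariate-averaged parameters, localization extracts everything that black-box regressions can provide, up to constants. It removes the need for a conditional distribution in every shielded edge g-formula, and no regression-based method can do so in an unshielded one. Two natural problems remain: a graphical criterion for all effects identified in latent-variable models, and conditions under which the scores of Lemma 1 can be computed efficiently.

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* 61.

Díaz, I., Hejazi, N. S., Rudolph, K. E. and van der Laan, M. J. (2021). Nonparametric efficient causal mediation with intermediate confounders. *Biometrika* 108.

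Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19.

Escanciano, J. C. and Gazzei, G. (2026). Debiasing functionals of conditional distributions. arXiv:2610.38529.

Even, M. and Josse, J. (2025). Rethinking the win ratio: A causal framework for hierarchical outcome analysis. arXiv preprint.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* 39.

Feldman, V. (2017). A general characterization of the statistical query complexity. *COLT*.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Annals of Statistics* 37.

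Jung, Y., Tian, J. and Bareinboim, E. (2024). Unified covariate adjustment for causal inference. *NeurIPS*.

Kallus, N., Mao, X. and Uehara, M. (2019). Localized debiased machine learning: Efficient inference on quantile treatment effects and beyond. arXiv:1912.12945.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica* 34.

Liu, R., Williams, N. T., Rudolph, K. E. and Díaz, I. (2024). General targeted machine learning for modern causal mediation analysis. arXiv preprint.

Luedtke, A. (2024). Simplifying debiased inference via automatic differentiation and probabilistic programming. arXiv preprint.

Pearl, J. and Mackenzie, D. (2018). *The Book of Why*. Basic Books.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv preprint.

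Shpitser, I. and Tchetgen Tchetgen, E. (2016). Causal inference with a graphical hierarchy of interventions. *Annals of Statistics* 44.

VanderWeele, T. J., Vansteelandt, S. and Robins, J. M. (2014). Effect decomposition in the presence of an exposure-induced mediator-outcome confounder. *Epidemiology* 25.

Vansteelandt, S. and Daniel, R. M. (2017). Interventional effects for mediation analysis with multiple mediators. *Epidemiology* 28.

Zhang, Y., Liu, L. and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.

## Appendix A: Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 1.** We use the following form of Fan's (1953) minimax theorem. If $F(a,b)$ is continuous and convex in $a$ on a compact convex set, and concave in $b$ on a convex set, then $\min_a\sup_bF=\sup_b\min_aF$.

For a distribution $\nu$ on $\mathcal G$, let $D_\nu(p)=\int\rho_j^{-2}e_q(p;j,g)\,d\nu$. Under the joint law of $p\sim\Pi$ and $V\sim p$, the function $\mathbb E_{\bar\Pi}[g\mid V_{S_j}]$ is the best approximation to $\mathbb E_p[g\mid V_{S_j}]$ by a function of $V_{S_j}$. Hence
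$$
\gamma_j^2(\Pi)\le\sup_g\int e_q(p;j,g)\,d\Pi(p).
$$
By convexity, this supremum is attained at a sign-valued $g$. Thus $\Gamma(\Pi)\le\max_\nu\Pi D_\nu$. Mixing the maximizers for $\Pi$ and $\Pi'$ equally gives
$$
\Gamma(\Pi)+\Gamma(\Pi')\le2\max_\nu(\Pi D_\nu+\Pi'D_\nu).
$$
Also, with $0/0=0$,
$$
H^2(\bar\Pi,\bar\Pi')\le\sum_v\frac{(\bar\Pi(v)-\bar\Pi'(v))^2}{\bar\Pi(v)+\bar\Pi'(v)}
=\max_{|f|\le1}\big\{2(\bar\Pi-\bar\Pi')f-(\bar\Pi+\bar\Pi')f^2\big\}.
$$
Define
$$
F=\Pi\vartheta-\Pi'\vartheta-\omega\big\{1+2\Pi D_\nu+2\Pi'D_\nu+2N(\bar\Pi-\bar\Pi')f-N(\bar\Pi+\bar\Pi')f^2\big\}.
$$
By (4), $\min_{f,\nu}F\le0$ for every $(\Pi,\Pi')$. The function $F$ is convex in $(f,\nu)$ and affine in $(\Pi,\Pi')$. So a single pair $(f,\nu)$ makes $F\le0$ for all $(\Pi,\Pi')$.

Put $a(p)=\vartheta(p)-2N\omega\,pf$ and $b(p)=\omega\{\frac12+2D_\nu(p)-N\,pf^2\}$. Taking point masses gives
$$
a(p)-a(p')\le b(p)+b(p')\qquad\text{for all }p,p'\in\mathcal M.
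$$
Therefore $b\ge0$, and there is a constant $c$ between $\sup(a-b)$ and $\inf(a+b)$. Take $\phi_q=2N\omega f+c$ and $\nu_q=\nu$. The bias bound follows from $|a-c|\le b$, and the variance bound follows from $b\ge0$. ∎

### A.2 Proofs for Section 3

**Lemma 2.** For any choice of the distributions $\nu_q$, Definition 2 satisfies
$$
\frac1n\sum_{t=1}^n\mathbb E\,D_{q_X^t}(p_X)\le4J.
$$

*Proof.* Fix $j$ and suppress it from the notation. Consider the log loss $-P\log q_X^t(V_R\mid V_S)$. It is nonnegative and starts at most at $\log|\mathcal V|$.

Let $\mu^t=\mathbb E[g^t\mid X,V_S]$, $e^t=\mu^t-q^tg^t$ and $r^t=\hat\mu^t-q^tg^t$. Hoeffding's lemma gives
$$
\log q^t\exp(r^tg^t)\le r^tq^tg^t+(r^t)^2/2.
$$
The loss therefore decreases in round $t$ by at least
$$
P\big[r^te^t-(r^t)^2/2\big]=\tfrac12\big(\|e^t\|_P^2-\|\hat\mu^t-\mu^t\|_P^2\big).
$$
Summing shows that, on every run,
$$
\frac1n\sum_t\|e_j^t\|_P^2\le\frac{2\log|\mathcal V|}{n}+\frac94\rho_j^2\le4\rho_j^2 .
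$$
Given the past, the mean of $\sum_j\rho_j^{-2}\|e_j^t\|_P^2$ over the draw in round $t$ is $P[D_{q_X^t}(p_X)]$. ∎

**Lemma 3.** Let $Q,Q'$ be laws on a finite set, let $W$ be any statistic, and let $|g|\le1$. For any versions of the conditional laws,
$$
\big\|\mathbb E_{Q'}[g\mid W]-\mathbb E_Q[g\mid W]\big\|_{Q'}\le4H(Q,Q').
$$

*Proof.* Call the difference $\delta$ and put $f=\delta\,(g-\mathbb E_Q[g\mid W])$, so that $|f|\le2|\delta|$. By Cauchy–Schwarz,
$$
\|\delta\|_{Q'}^2=(Q'-Q)f\le H(\|f\|_{Q'}+\|f\|_Q)\le4H\max\{\|\delta\|_{Q'},\|\delta\|_Q\}.
$$
By symmetry, the same bound holds for $\|\delta\|_Q^2$. So the maximum is at most $4H$. ∎

**Proof of Theorem 1.**

*Step I: Upper bound.* The function $\bar\phi$ is independent of the evaluation records. Decompose
$$
\hat\theta-\theta=\mathbb P_N(\bar\phi-p_X\bar\phi)+\mathbb P_N\{p_X\bar\phi-\vartheta(p_X)\}+(\mathbb P_N-P)\vartheta(p_X).
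$$
Apply Lemmas 1 and 2, convexity of the variance, and $\frac12+8J\le9J$. The three terms have expected absolute values at most $6\sqrt J\,\omega$, $9J\omega$ and $\operatorname{osc}\vartheta/(2\sqrt N)$, respectively. Their sum is at most $15J\Omega$.

*Step II: Two priors.* Fix a procedure, which we may assume takes values in $[\inf\vartheta,\sup\vartheta]$. Fix $\Pi,\Pi'$, and put $H=H(\bar\Pi,\bar\Pi')$ and
$$
\lambda=\frac1{100\{1+\Gamma(\Pi)+\Gamma(\Pi')+NH^2\}}.
$$
Let $X$ equal a point $x_0$ with probability $1-\lambda$, with a fixed conditional law from $\mathcal M$ there. Otherwise let $X$ be uniform on $k$ further points. At those points, draw $p_x$ independently from $\Pi$ under the first prior and from $\Pi'$ under the second.

All resulting laws are in the model. As $k\to\infty$, the parameter converges in probability under the two priors to constants that differ by $\lambda|\Pi\vartheta-\Pi'\vartheta|$.

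*Step III: A common answer to every call.* The *reference answer* is exact at $x_0$. Elsewhere it integrates $g(x,\cdot)$ using the conditional laws $q$ of $\bar\Pi$. Consider the run in which every call receives this answer. Its calls depend only on the sample and the procedure's randomness.

Condition on these, and on $p_x$ at the sampled points. The remaining $p_x$ are still independent draws from the prior. The squared error of a reference answer is
$$
\frac\lambda k\sum_{x\ne x_0}e_q\big(p_x;j,g(x,\cdot)\big).
$$
Each summand lies in $[0,4]$, so the sampled points contribute at most $4N/k$. By Lemma 3 and $\rho_j\ge N^{-1/2}$, the rest has conditional mean at most
$$
\lambda\big(\max\{\gamma_j(\Pi),\gamma_j(\Pi')\}+4H\big)^2\le\rho_j^2/4 .
$$
Its conditional variance is at most $16/k$. By Chebyshev's inequality and the finite budget, all reference answers are valid with probability $1-o(1)$.

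Choose the learner that gives the reference answer when it is valid, and the exact regression otherwise. With probability $1-o(1)$, the actual run coincides with the reference run.

*Step IV: Testing.* Except with probability at most $N^2/k$, no two records share one of the $k$ points. Up to this total variation error, the sample is therefore i.i.d., with conditional law $\bar\Pi$ or $\bar\Pi'$ at those points. These two i.i.d. sample laws are within $\sqrt{N\lambda H^2}\le1/10$ in total variation.

For two parameter values at distance $\Delta$, the larger expected absolute error is at least $\Delta(1-\mathrm{TV})/2$. Letting $k\to\infty$ gives $\mathfrak R\ge0.45\,\lambda|\Pi\vartheta-\Pi'\vartheta|$. Hence $\mathfrak R\ge\omega/250$.

Finally, take two covariate values with fixed conditional laws $p,p'$. Compare the weights $(\frac12+a,\frac12-a)$ and $(\frac12-a,\frac12+a)$, where $a=1/(8\sqrt N)$. Exact regressions agree under the two laws, and their squared Hellinger distance is at most $8a^2$. The same testing inequality gives $\mathfrak R\ge\operatorname{osc}\vartheta/(13\sqrt N)$. Averaging the two lower bounds finishes the proof. ∎

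### A.3 Proofs for Section 4

**Proof of Theorem 2.**

*Step I: Equivalence.* Assume (a) and take $N=\lceil\rho^{-4}\rceil$. Theorem 1 gives $\omega\le1000\Lambda\rho^2$. Lemma 1 then provides $(\phi,\nu)$ with
$$
|p\phi-\vartheta(p)|\le1000\Lambda\Big\{\frac{\rho^2}2+2\int e_q(p;j,g)\,d\nu\Big\}\qquad\text{for all }p\in\mathcal M.
$$
Since $e_q\le4$, Assumption 1 gives $\max|\phi|\le B(1+9000\Lambda)$. Let $\rho\to0$ along a sequence on which $(\phi,\nu)$ converges. The limit satisfies (b).

Conversely, (b) and Lemma 2 give
$$
\mathbb E|P\bar\phi-\theta|\le4J\Lambda'\rho^2.\tag{6}
$$
The expected sampling error is at most $\Lambda'/\sqrt N$. This proves (a).

*Step II: The influence function.* Let $p=p_x$ for an interior $P$. Consider $p'=(1+sh)p$, where $ph=0$, $|h|\le1$ and $0\le s\le s_0$. This tilt changes the conditional mean of any response by at most $2s$. Thus
$$
e_q(p';j,g)\le3e_q(p;j,g)+12s^2.\tag{7}
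$$
Let $\phi_p^*$ be the score in (b) for the forecast consisting of the conditional laws of $p$. Equations (5) and (7) give
$$
|\vartheta(p')-p'\phi_p^*|\le12\Lambda's^2.
$$
On the support of $p$, the score is therefore determined by $\vartheta(p)$ and the directional derivatives of $\vartheta$. In particular, $\phi^*(x,v)=\phi^*_{p_x}(v)$ has a measurable version.

For every bounded tilt $P_s=(1+sh(Z))P$, it follows that $\theta(P_s)=P_s\phi^*+O(s^2)$. The scores of these submodels are dense in the mean-zero subspace of $L_2(P)$. Hence $\phi^*-\theta(P)$ is the efficient influence function.

*Step III: Convergence of the score.* Put $E=\int e_q(p;j,g)\,d\nu_q\le4$ and $\delta=\phi_q-\phi_p^*$. Equations (5) and (7) give
$$
|p\delta|\le\Lambda'E,\qquad|p'\delta|\le\Lambda'(3E+24s^2).
$$
Take $h=(\operatorname{sgn}\delta-p\operatorname{sgn}\delta)/2$ and $s=s_0\sqrt E/2$, or let $s\to0$ if $E=0$. Subtracting gives $p|\delta|\lesssim\sqrt E$. Since $\delta$ is bounded, also $p\delta^2\lesssim\sqrt E$.

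Jensen's inequality and Lemma 2 now give $\mathbb E\|\bar\phi-\phi^*\|_P^2\lesssim\rho$. Combine this with (6) and
$$
\hat\theta-\mathbb P_N\phi^*=(P\bar\phi-\theta)+(\mathbb P_N-P)(\bar\phi-\phi^*).\qquad∎
$$

### A.4 Proofs for Section 5

**Proof of Theorem 3(i).**

*Step I: Variable elimination.* Irrelevant nodes sum out of (3) in reverse topological order. Fix values $\mathbf s$ for the relevant small nodes. For a relevant node $i$, let $B_i$ be its set of large parents. Let $F_i$ be the event that its small parents take the values prescribed by $\mathbf s$ and the assigned edges.

If $B_i\ne\emptyset$, let $\uparrow i$ be its last element in topological order. Because $G$ is shielded,
$$
B_i\subseteq\{\uparrow i\}\cup B_{\uparrow i}.\tag{8}
$$
Set $h_i=\mathbb I(V_i=\mathbf s_i)$ for small $i$ and $h_i=1$ for large $i$. Multiply $h_y$ by $u(Y)$. In reverse topological order, define
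$$
\mu_i=\frac{\mathbb E\big[\mathbb I(F_i)\,h_i\prod_{k:\,\uparrow k=i}\mu_k\ \big|\ X,V_{B_i}\big]}{\mathbb E[\mathbb I(F_i)\mid X,V_{B_i}]} .
$$
For a small node, this is its factor in (3). For a large node, (8) shows that the remaining factors involving $v_i$ depend only on $(v_i,v_{B_i})$, so $\mu_i$ is the result of summing out $v_i$. Consequently,
$$
\vartheta(p_X)=\sum_{\mathbf s}\ \prod_{i\text{ relevant}:\,B_i=\emptyset}\mu_i .
$$
All denominators are at least $\varepsilon$. Thus $\vartheta(p_X)$ is built from known bounded functions by a bounded number of conditional expectations and smooth maps. Extend those maps outside the relevant ranges so that they and their first two derivatives are bounded.

*Step II: Debiasing.* For each function $f$ in this construction, we define a bounded fit $\hat f$. For each available bounded weight $w$, we also define a bounded score $\psi[f,w]$. They will satisfy
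$$
\|\hat f-f\|_P\lesssim\rho,\qquad|P\psi[f,w]-P(wf)|\lesssim\rho^2.\tag{9}
$$
Responses are rescaled before submission, and answers are clipped to the bounds of the response.

- If $f$ is known, set $\hat f=f$ and $\psi[f,w]=wf$.
- If $f=\Phi(f_1,\dots,f_b)$, set $\hat f=\Phi(\hat f_1,\dots,\hat f_b)$ and $w_a=w\,\partial_a\Phi(\hat f_1,\dots,\hat f_b)$. Define
$$
\psi[f,w]=w\hat f+\sum_a\big(\psi[f_a,w_a]-w_a\hat f_a\big).
$$
Taylor's theorem and induction give (9).
- If $f=\mathbb E[f_1\mid X,V_S]$, regress $\hat f_1$ and $w$ on $(X,V_S)$ to obtain $\hat f$ and $\hat w$. Define
$$
\psi[f,w]=(w-\hat w)\hat f+\psi[f_1,\hat w].
$$
The first bound in (9) follows because conditional expectation is a contraction. For the second,
$$
P\psi[f,w]-P(wf)=P\big[(\mathbb E[w\mid X,V_S]-\hat w)(\hat f-f)\big]+O(\rho^2)=O(\rho^2).
$$

Let $\psi=\psi[\vartheta(p_X),1]$ and $\hat\theta=\mathbb P_N\psi$. Let $\psi^*$ be the same score computed with exact regressions, so that $P\psi^*=\theta(P)$. Every operation is Lipschitz in $L_2$ on bounded functions, so $\|\psi-\psi^*\|_P\lesssim\rho$. Together with (9), this proves the stated error bound.

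Finally, if Assumption 2 holds with $2\varepsilon$, every bounded tilt $P_s$ remains in the model for small $s$. Exact regressions under $P$ are $O(s)$-accurate under $P_s$. Applying (9) under $P_s$ gives $\theta(P_s)=P_s\psi^*+O(s^2)$, which identifies the efficient influence function. ∎

The next lemma constructs two variables that are independent in every stratum, although every regression behaves as if they had the same strong dependence in all strata.

Let $r\ge1$, and let $A=(A_1,A_2)$ be two independent uniform $r\times r$ matrices over $\mathbb F_2$. Independently, draw $\xi,\zeta$ uniformly from $\mathbb F_2^r\setminus\{0\}$, and draw $I,I'$ uniformly from $\{1,2\}$. Put
$$
L=(\xi,A_I\xi),\qquad M=(A_{I'}^\top\zeta,\zeta),\qquad\chi(l,m)=(-1)^{l\cdot m},\qquad\eta=(2^r-1)^{-1/2}.
$$
Let $p_A$ be the conditional law of $(L,M)$ given $A$, and let $Q$ be its unconditional law.

**Lemma 4.**

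(a) Each $p_A$ is a product law, whereas $Q(l,m)=Q(l)Q(m)\{1+\chi(l,m)/2\}$. Moreover, $\sum_lQ(l)\chi(l,m)=0$ for every supported $m$.

(b) For $|g|\le1$ and $W$ any subcollection of $\{L,M\}$,
$$
\big\|\mathbb E[g(L,M)\mid A,W]-\mathbb E[g(L,M)\mid W]\big\|\le2\eta.
$$

(c) Append further variables $W'$ using a kernel $\kappa(w'\mid l,m)$ that does not depend on $A$. Suppose it has a fixed support, on which it is at least $\delta>0$. The resulting distribution $\Pi$ of conditional laws has $\gamma_j(\Pi)\le C_\delta\eta$ for every task.

*Proof.* (a) Conditional independence is immediate. Given $\xi$, the vector $A_I\xi$ is uniform. Since $\zeta\ne0$, this proves the last assertion.

If $I\ne I'$, then $L$ and $M$ are independent. Suppose $I=I'$, and condition on $\xi$ and $\zeta$. A linear relation $a\cdot A_I\xi+b\cdot A_I^\top\zeta=0$ holds for all matrices exactly when $a\xi^\top=\zeta b^\top$. Its only nonzero solution is $(a,b)=(\zeta,\xi)$. Thus $(A_I\xi,A_I^\top\zeta)$ is uniform subject to $L\cdot M=0$. The density relative to the product of the marginals is therefore $1+\chi$ in this case and $1$ in the other. Averaging proves (a).

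(b) Take $W=L$ and $e=g-\mathbb E[g\mid L]$. Draw $\tilde M$ using the same $A$ and fresh $(\tilde\zeta,\tilde I')$. Then
$$
\|\mathbb E[e\mid A,L]\|^2=\mathbb E[e(L,M)e(L,\tilde M)].
$$
Condition on $L,I,I',\tilde I',\zeta,\tilde\zeta$. We claim that $M$ and $\tilde M$ are then independent whenever $\zeta\ne\tilde\zeta$. This is clear if they use different matrices. Otherwise, distinct nonzero binary vectors are linearly independent. After a change of basis, $M$ and $\tilde M$ therefore read two different rows of a uniform matrix. Conditioning on $A_I\xi$ constrains each row separately, which proves the claim.

When $\zeta=\tilde\zeta$, the conditional covariance is at most one. Hence
$$
\mathbb E[e(L,M)e(L,\tilde M)]\le\|\mathbb E[e\mid L,I]\|^2+\Pr(\zeta=\tilde\zeta)=\eta^2,
$$
because $I$ is independent of $(L,M)$ by symmetry.

The case $W=M$ is symmetric, and $W=(L,M)$ is trivial. For a function $g_0(L)$ bounded by one, the same two-copy argument gives $\|\mathbb E[g_0\mid A]-\mathbb Eg_0\|\le\eta$. Apply this to $g_0=\mathbb E[g\mid L]$ and use the case $W=L$ to obtain the bound for $W=\emptyset$.

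(c) Write the features as $(W,W'_S)$ and fix a supported value $w$ of $W'_S$. Put
$$
a=\mathbb E[g\,\mathbb I(W'_S=w)\mid A,W],\qquad b=\Pr(W'_S=w\mid A,W).
$$
Let $\bar a,\bar b$ be their counterparts without $A$. After integrating out $W'$, part (b) gives $\|a-\bar a\|\le2\eta$ and $\|b-\bar b\|\le2\eta$. Since $b\ge\delta$ and $|\bar a|\le\bar b$,
$$
|a/b-\bar a/\bar b|\le(|a-\bar a|+|b-\bar b|)/\delta.
$$
Sum the squared bounds over the at most $1/\delta$ values of $w$. ∎

**Proof of Theorem 3(ii).** Take $r=\lfloor\frac12\log_2K\rfloor$ and identify the two nonadjacent parents with $L$ and $M$ above. Choose a free directed path from their relevant child to $y$. Let it have $\ell\le d$ nodes.

Give every other variable a working alphabet: its whole alphabet if it is small, and two values if it is large. At each path node, designate two working values as "one" and "zero". At $y$, choose them to maximize and minimize $u$. Variables off the path, other than $L$ and $M$, are uniform on their working alphabets and independent of everything else.

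Each path node receives a bit. With probability $1/2$ it takes the corresponding designated value, and otherwise it is uniform on its working alphabet. The first node receives $\mathbb I\{\chi(L,M)=1\}$. Each later node receives the indicator that its predecessor equals "one".

This kernel satisfies Lemma 4(c) with $\delta$ depending only on $d$ and $K_0$. Let $\Pi$ be the resulting mixture. By Lemma 4(a), each of its components, and also $\bar\Pi$, lies within constant factors of its own $p(l)p(m)$ times the uniform law on the working alphabets. All these laws satisfy Assumption 2 for sufficiently small $\varepsilon_0(d,K_0)$. Take $\Pi'$ to be the point mass at $\bar\Pi$.

We now evaluate (3). By acyclicity and nonadjacency, all parents of $L$ and $M$ are independent noise variables. Their factors are therefore $p(l)$ and $p(m)$. A noise node has a uniform factor. A path node has the channel just described as its factor, because its other parents are nondescendants. Hence $\vartheta(p)$ is an affine function of
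$$
\sum_{l,m}p(l)p(m)\,\mathbb I\{\chi(l,m)=1\},
$$
with slope $2^{-\ell}\operatorname{osc}u$. By Lemma 4(a), this sum has mean $3/4$ under $\Pi$ and equals $1/2$ at $\bar\Pi$.

The two mean laws agree, $\Gamma(\Pi')=0$, and $\Gamma(\Pi)\lesssim\eta^2/\rho^2$. Since $\eta^2\asymp K^{-1/2}$,
$$
\omega\ge\frac{2^{-\ell-2}\operatorname{osc}u}{1+C\eta^2/\rho^2}\gtrsim\operatorname{osc}(u)\min\{1,\rho^2\sqrt K\}.
$$
Apply Theorem 1. ∎

**Proof of Proposition 1.** Given a law $p(l,m)$ and a number $\tau\in\{0,1/16\}$, define a napkin model as follows. Let $U_1=(L_+,L_-)$ consist of two independent draws from $p(l)$. Let $U_2$ be an independent uniform sign. Set $L=L_{U_2}$, draw $M\sim p(\cdot\mid L)$, and generate signs $T,Y$ with
$$
\mathbb E[T\mid M,U_1]=\frac{\chi(L_+,M)-\chi(L_-,M)}4,\qquad
\mathbb E[Y\mid T,U_2]=\frac{U_2}2+\tau T.
$$
The treatment effect is $2\tau$. The sign $U_2$ and the unselected draw are independent of $(L,M)$. With $a(m)=\sum_lp(l)\chi(l,m)$, we therefore have
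$$
\mathbb E[T\mid L,M,U_2]=U_2\{\chi(L,M)-a(M)\}/4.
$$
Thus $T$ and $Y$ have mean zero given $(L,M)$, and
$$
p(t,y\mid l,m)=\frac14\Big[1+ty\Big\{\frac{\chi(l,m)-a(m)}8+\tau\Big\}\Big]\ge\frac18.\tag{10}
$$

Take $r=\max\{1,\lceil\log_2N\rceil\}$, so that $4^r\le4N^2$ and $\eta^2\le2/N$. Let $\Pi'$ be the point mass obtained from $p=Q$ and $\tau=0$. In this case $a=0$, and (10) is the kernel $\kappa=(1+ty\chi/8)/4$.

Obtain $\Pi$ from $p=p_A$ and $\tau=1/16$. Now $a(M)=\mathbb E[\chi\mid A,M]$, so Lemma 4 gives $\|a(M)-\frac12\|\le2\eta$. Since (10) equals $\kappa$ when $a=\frac12$, the joint law of $(A,V)$ is within Hellinger distance $C\eta$ of the law that uses $\kappa$. It is also at most twice that law pointwise.

Lemmas 3 and 4(c) give $\gamma_j(\Pi)\lesssim\eta$ for every task. Marginalizing gives $H(\bar\Pi,\bar\Pi')\lesssim\eta$. The denominator in (4) is therefore bounded, while the numerator is $1/8$. Apply Theorem 1. ∎

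**Proof of Proposition 2.** For a mixture $\Pi$, write $p_t=p(\cdot\mid T=t)$, $\bar p_t=\int p_t\,d\Pi$, $\Delta_t=p_t-\bar p_t$ and $\gamma=\gamma_1(\Pi)$. By bilinearity,
$$
\Pi\vartheta-\vartheta(\bar\Pi)=\mathbb E_\Pi\sum_{y,y'}\operatorname{sgn}(y-y')\Delta_1(y)\Delta_0(y').\tag{11}
$$

*Upper bound.* For any disjoint sets $I$, test with functions taking independent random signs on these sets. This gives
$$
\sum_I\mathbb E_\Pi\big[\Delta_0(I)^2+\Delta_1(I)^2\big]\le2\gamma^2.\tag{12}
$$
Greedily partition $\{1,\dots,K\}$ into intervals, each of which is a singleton or has $(\bar p_0+\bar p_1)$-mass at most $\rho^2$. Any two consecutive intervals have total mass greater than $\rho^2$. There are therefore at most $b=\min\{K,1+4/\rho^2\}$ intervals.

Arrange them as the leaves of a balanced ordered binary tree. Pairs first separated at a node with left and right halves $I^-,I^+$ contribute
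$$
\Delta_1(I^+)\Delta_0(I^-)-\Delta_1(I^-)\Delta_0(I^+)
$$
to (11). By (12), each level contributes at most $\gamma^2$ in expected absolute value.

Singleton leaves contribute nothing. Pairs within the other leaves contribute at most
$$
\sum_I\mathbb E_\Pi\big[(p_1+\bar p_1)(I)\,(p_0+\bar p_0)(I)\big]
\le\frac12\sum_{t,I}\big\{4\bar p_t(I)^2+\mathbb E_\Pi\Delta_t(I)^2\big\}
\le4\rho^2+\gamma^2 .
$$
Hence $|\Pi\vartheta-\vartheta(\bar\Pi)|\lesssim\rho^2\{1+\Gamma(\Pi)\}\log b$. Also,
$$
|\vartheta(\bar\Pi)-\vartheta(\bar\Pi')|\le4H(\bar\Pi,\bar\Pi')\le2N^{-1/2}\{1+NH^2(\bar\Pi,\bar\Pi')\}.
$$
These inequalities give the required bound on $\Omega$.

*Lower bound.* Let $k=\min\{K,\lfloor1/\rho\rfloor\}\ge3$, and let both $\bar p_t$ be uniform on $\{1,\dots,k\}$. For integers $1\le f<k/2$, put $\alpha_f=2\pi f/k$ and draw independent uniform signs $\sigma_f$. On $\{1,\dots,k\}$, set
$$
\Delta_0(y)=\frac\rho k\sum_f\sigma_f\cos\big(\alpha_f(y-\tfrac12)\big),\qquad
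\Delta_1(y)=\frac\rho k\sum_f\sigma_f\sin\big(\alpha_f(y-\tfrac12)\big).
$$
These perturbations sum to zero and preserve nonnegativity, since $\rho k\le1$. Bessel's inequality gives $\gamma^2\le\rho^2/2$. Telescoping gives
$$
\sum_{y'=1}^k\operatorname{sgn}(y-y')\cos\big(\alpha_f(y'-\tfrac12)\big)=\cot(\alpha_f/2)\sin\big(\alpha_f(y-\tfrac12)\big).
$$
Thus (11) equals
$$
\frac{\rho^2}{2k}\sum_{1\le f<k/2}\cot\frac{\pi f}k\ \gtrsim\ \rho^2\log k.
$$
Take $\Pi'$ to be the point mass at $\bar\Pi$. Since $\operatorname{osc}\vartheta=2$, Theorem 1 gives the matching lower bound. ∎
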